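# A SHORT PROOF FOR FEDERATED ROBUST MATRIX COMPLETION AND PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust low rank matrix completion (LRMC) and robust PCA ask for a low rank matrix given incomplete or grossly corrupted entries. Anonymous (2026) gave a guarantee for a communication-efficient federated solution, Gen-AltGDmin-KLL. We give a much shorter proof of that guarantee. The subspace error is measured in a norm that also controls its rows, so one contraction yields both convergence and incoherence. One perturbation lemma then covers the initialization, the least squares step and the gradient step. The proof uses only textbook inequalities. It also improves the dependence on the condition number and on the number of nodes. We make three conventions of the original analysis explicit, and correct one constant in its sketching step.

## 1 INTRODUCTION

Low rank plus sparse models are used in video analysis and recommendation, where the columns of the data matrix often sit on different machines. Anonymous (2026), called *the source paper* below, treats this setting by combining Alternating Gradient Descent and Minimization (AltGDmin) with the KLL quantile sketch. Its main result is Theorem 2.2, whose centralized case is Corollary 2.1. In this work we prove both from first principles, keeping the same numbering.

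### 1.1 PROBLEM SETTING AND ASSUMPTIONS

Let $\Theta^*=U^*B^*\in\mathbb R^{n\times d}$ have rank $r$, where $U^*$ holds its left singular vectors. Its nonzero singular values are $\sigma_1^*\ge\dots\ge\sigma_r^*$, and $\kappa=\sigma_1^*/\sigma_r^*$. We observe
$$Y=\Pi_\Phi(\Theta^*+S^*),$$
where $\Pi_\Phi$ sets the entries outside $\Phi$ to zero. Both $\Theta^*$ and $S^*$ are fixed before $\Phi$ is drawn. The nonzero entries of $S^*$ are the outliers, and their sizes are arbitrary.

**Notation.** Row $j$ and column $k$ of $M$ are $m^j$ and $m_k$. We write $\|M\|$ for the spectral norm, $\|M\|_{2,\infty}$ for the largest row norm, and $\|M\|_\infty$ for the largest entry magnitude. Put $n_{mx}=\max(n,d)\ge2$, $n_{mn}=\min(n,d)$, $\nu_n=\mu\sqrt{r/n}$ and $\nu_d=\mu\sqrt{r/d}$.

**Assumption 1 (Incoherence).** For some $\mu\ge1$, $\|u^{*j}\|\le\nu_n$ and $\|b_k^*\|\le\nu_d\sigma_1^*$ for all $j,k$.

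**Assumption 2 (Sampling).** Each index belongs to $\Phi$ independently with probability $p$. Robust PCA is the case $p=1$.

**Assumption 3 (Outliers).** Outliers make up at most a fraction $\alpha$ of the observed entries of each row and each column.

Assumption 3 involves $\Phi$. Our failure probabilities therefore bound the event that it holds and the conclusion does not.

**Federation.** The columns are divided arbitrarily among $L$ nodes, which communicate with a server.

### 1.2 RELATED WORK

The closest work is the source paper, whose proof is the only earlier one we know. It builds on the AltGDmin analyses of Vaswani (2024) and Abbasi & Vaswani (2025). From these we take the comparison of $B$ with $U^\top\Theta^*$ and the identity for the projected gradient step. The thresholding operator and its entrywise error bound go back to Yi et al. (2016).

Tracking a decaying entrywise error is an established method for other robust algorithms (Netrapalli et al., 2014; Cherapanamjeri et al., 2017; Cai et al., 2021; Wang & Wei, 2024). Chen (2015) used row, column and entry norms together in the matrix Bernstein inequality. Cai et al. (2026) combine them with the spectral norm into a "sharp norm", of which our $\|\cdot\|_\sharp$ is a variant. That work and Hariri (2026) obtain sample bounds nearly linear in $r$, for different algorithms and without outliers.

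Our sketch analysis is the cancellation argument of Agarwal et al. (2012) and Karnin et al. (2016), summed over nodes. A square-root saving in the number of nodes appears in Huang et al. (2011). Our treatment of the power method is the standard one; see Hardt & Price (2014).

### 1.3 CONTRIBUTIONS

The original proof runs two recursions, one for the Frobenius error and one for incoherence. It bounds the outlier error separately in Frobenius norm, row by row, in a cross term, and at initialization. Its seven main lemmas also import several estimates from Yi et al. (2016) and Abbasi & Vaswani (2025). We use one contraction and two lemmas, and a third lemma for the sketch. No result on matrix recovery or sketching is imported.

**Novelty.** (1) Up to noise, the gradient step multiplies the subspace error *on the right* by a contraction. It therefore shrinks each row of the error, and incoherence needs no separate argument.

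(2) The entrywise error now decays too. The elementary entrywise bound on thresholding is then the only outlier estimate needed.

(3) The row errors need not start small. Clipping makes them $O(\nu_n)$, which suffices, so no row-wise perturbation theory for singular vectors is used.

*Table 1: Sufficient conditions, up to constants.*

| | Source paper | This proof |
|---|---|---|
| Outlier fraction | $\min\left(\frac1{\kappa^8\mu^2r},\frac1{\kappa^3\mu^2r^{3/2}}\right)$ | $\frac1{\kappa^2\mu^2r^{3/2}}$ |
| Samples | $\kappa^{10}\mu^2n_{mx}r^2\log n_{mx}\log\frac1\epsilon$ | $\kappa^{6}\mu^2n_{mx}r^2\log n_{mx}\log\frac1\epsilon$ |
| Sketch capacity | $L\sqrt{\log(Ln_{mx}\log\frac1\epsilon)}$ | $\sqrt{L\log n_{mx}}$ |
| Iterations | $\kappa^2\log\frac1\epsilon$ | $\kappa^2\log\frac1\epsilon$ |

## 2 FEDERATED ROBUST LRMC AND PCA

### 2.1 MORE NOTATION AND DEFINITIONS

Let $P=I-U^*U^{*\top}$ and $\mathrm{SD}(U^*,U)=\|PU\|_F$. The orthonormal QR factor of $X$ is $\mathrm{QR}(X)$. The map $\Pi_{\mu,row}$ shrinks each row longer than $\nu_n$ to that length. The map $\Pi_{\mu,col}$ does the same for columns, with length $\nu_d\sigma_1^*$. We fix a constant $\gamma\ge2$. The constants $c,C>0$ depend only on $\gamma$ and may change from line to line.

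**Sample splitting.** The algorithm uses batches $\Psi_0,\dots,\Psi_{2T}\subseteq\Phi$, each with sampling rate $q=p/(2T+1)$.

**Thresholding.** Given a batch $\Psi$ and an estimate $\Theta$, form the residual $R=\Pi_\Psi(Y-\Theta)$. Sort the sampled entries of a row or column by decreasing magnitude. An entry's position in this list is its *order*. Each row and each column is assigned a cutoff entry. The matrix $\mathcal T_\Psi(\Theta)$ keeps the entries of $R$ that are at or above both of their cutoffs, and is zero elsewhere.

The *exact* cutoffs have order $m=\lceil\gamma\alpha qd\rceil$ in rows and $m'=\lceil\gamma\alpha qn\rceil$ in columns. When $\Theta$ is the initial estimate $0$, $\gamma$ is replaced by $2$.

**Conventions.** The original proof uses the following three conventions, and so does ours.

1. *The batches are independent Bernoulli$(q)$ sets.* The source paper calls them disjoint but analyzes them as independent (its Appendix A.2). We do not treat a literal partition, whose parts are dependent. Independence can be arranged as in Cai et al. (2026). Retain each index of $\Phi$ with probability $(1-(1-q)^{2T+1})/p\le1$. Then draw its $2T+1$ memberships as Bernoulli$(q)$ variables conditioned on not all being zero.
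2. *Ties in magnitude are broken by index.* Otherwise thresholding need not return a sparse matrix.
3. *We have $\alpha qn_{mn}\ge C\log n_{mx}$.* Such a condition appears in Appendices B.1 and B.6 of the source paper. It does not restrict the data. Since $\alpha$ is only an upper bound, we raise it to this level if necessary before running the algorithm.

### 2.2 CENTRALIZED SETTING: GENERALIZED ALTGDMIN

Set $\Theta_0=0$ and $Z_0=q^{-1}(\Pi_{\Psi_0}(Y)-\mathcal T_{\Psi_0}(0))$. Let $U_{00}$ hold the top $r$ left singular vectors of $Z_0$, and put $U_0=\mathrm{QR}(\Pi_{\mu,row}(U_{00}))$.

For $t=0,\dots,T-1$, write $U=U_t$, $\Psi=\Psi_{2t+1}$ and $\Psi'=\Psi_{2t+2}$. Let $\Pi_k$ be the diagonal 0–1 matrix marking column $k$ of $\Psi$. Perform two steps, with exact cutoffs.

- **Least squares (LS).** With $S=\mathcal T_\Psi(\Theta_t)$, set
$$\tilde b_k=(U^\top\Pi_kU)^{-1}U^\top\Pi_k(y_k-s_k),\qquad B=\Pi_{\mu,col}(\tilde B),\qquad\Theta_{t+1}=UB.$$
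- **Gradient descent (GD).** With $S'=\mathcal T_{\Psi'}(\Theta_{t+1})$, set
$$\hat U=U-\eta\,\Pi_{\Psi'}(UB+S'-Y)B^\top,\qquad U_{t+1}=\mathrm{QR}(\hat U).$$

### 2.3 FEDERATED SETTING: GENERALIZED-ALTGDMIN-KLL

The LS solves and the column cutoffs are local, and the gradient is a sum over nodes. Only two things change. First, $U_{00}$ is an orthonormal basis for the range of $(Z_0Z_0^\top)^\tau\Gamma$, where $\Gamma$ is an $n\times r$ standard Gaussian matrix. It is computed by $\tau=\lceil C\log n_{mx}\rceil$ power iterations. Second, the row cutoffs come from sketches.

**The sketch.** Given an integer $K$, use $H=1+\max(0,\lceil\log_2(m/K)\rceil)$ levels. Level $h$ has capacity $K_h=\lceil K(2/3)^{H-h}\rceil$, and its items have weight $w_h=2^{h-1}$. A level $h<H$ that exceeds its capacity is *compacted*. A fair coin selects the odd or the even positions of its sorted contents. Those items move up one level, and the rest are discarded.

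For each row, each node lists its top $2m$ entries, or all of them if it has fewer. It inserts them at level 1 in sorted order, checking the levels from the bottom up after each insertion. The server unites the $L$ sketches level by level and makes one more such pass. It then scans the items from the largest down, and returns the one at which the accumulated weight first reaches $m$.

**Remark (a correction).** The source paper lists $m$ entries per node, where we list $2m$. Some slack is needed for its Lemma C.2 as well. Suppose one node holds the larger half of a row. If compaction loses any weight from that node's $m$ listed items, the query can land in the smaller half. For $L=1$ it returns nothing. Our federated result is for the corrected list length, which changes no cost by more than a constant factor. Also, as in that lemma, we read "$\alpha d$" in the original formula for $H$ as the queried order $m$.

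### 2.4 THEORETICAL GUARANTEES

We begin with the centralized case.

**Corollary 2.1 (Centralized case).** *Let Assumptions 1–3 hold. Let $0<\epsilon<1$, $T\ge8\kappa^2\log(1/\epsilon)$ and $\eta=0.5/(q\sigma_1^{*2})$. Suppose that*
$$\alpha\le\frac{c}{\kappa^2\mu^2r^{3/2}},\qquad pnd\ge C\,T\kappa^4\mu^2n_{mx}r^2\log n_{mx}.\tag{1}$$
*Then, with probability at least $1-CT/n_{mx}^2$, the algorithm of Sec. 2.2 satisfies $\mathrm{SD}(U^*,U_T)\le\epsilon$.*

**Theorem 2.2 (Federated case).** *In the same setting, let $K\ge C\sqrt{L\log n_{mx}}$. Then the same conclusion holds for the algorithm of Sec. 2.3. Over the whole run, the gradients and sketches cost each node*
$$O\big(Tnr+(T+1)\,n(K+H)\big)$$
*communicated scalars. A node holding $\omega$ observed entries performs $O(\omega(r^2+\log\omega)+nKH)$ operations per iteration.*

**Comparisons.** Take $T=C\kappa^2\log(1/\epsilon)$. The original hypotheses then imply (1) and our bound on $K$; see Table 1. Our failure probability is at most the original $CT/d$. Our communication cost is within the original $O(Tnr+(T+1)nKH)$. Both counts leave out the power method, which sends $O(nr\log n_{mx})$ scalars once.

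The original operation count has $\omega=|\Phi|/L$ and writes $\log(\omega/K)$ where we write $\log\omega$. The two have the same order whenever $K\le n$. Indeed, either $\omega\ge K^{3/2}$ and $\log\omega\le3\log(\omega/K)$, or $\omega\log\omega\le CK^2$.

## 3 PROOF OUTLINE

### 3.1 CENTRALIZED SETTING

Scale so that $\sigma_1^*=1$. Missing entries and outliers enter the GD step through a single matrix $N$:
$$P\hat U=PU\left(I-\tfrac12BB^\top\right)-\tfrac12PNB^\top.$$
The first term contracts by $1-1/(4\kappa^2)$, both in Frobenius norm and in every row. Lemma A.1 bounds the second term, in both senses, by $c/\kappa^2$ times the current error.

Applied to $N^\top U$, the same lemma shows that $B$ is close to $U^\top\Theta^*$. Applied at $\Theta=0$, it gives the initialization. The details are in Appendices A and B.

### 3.2 FEDERATED SETTING: EXTRA STEPS

The centralized proof allows any row cutoffs with orders in $(3m/4,2m]$, and any $U_{00}$ with $\|PU_{00}\|_F\le1/8$. Appendix C checks that the sketch and the power method supply these.

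## REFERENCES

A. A. Abbasi and N. Vaswani. Efficient federated low rank matrix completion. *IEEE Trans. Inf. Theory*, 2025.

P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *PODS*, 2012.

Anonymous. Provably communication-efficient federated robust matrix completion and PCA. Submitted to ICLR 2027, 2026.

H. Cai, J. Liu, and W. Yin. Learned robust PCA: A scalable deep unfolding approach for high-dimensional outlier detection. *NeurIPS*, 2021.

J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

Y. Cherapanamjeri, K. Gupta, and P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

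Z. Huang, L. Wang, K. Yi, and Y. Liu. Sampling based algorithms for quantile computation in sensor networks. *SIGMOD*, 2011.

Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: A simple proof. *IEEE Trans. Inf. Theory*, 2024.

T. Wang and K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446, 2024.

X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.

## A PROVING COROLLARY 2.1

Scale so that $\sigma_1^*=1$. "W.h.p." means outside an event of probability $Cn_{mx}^{-2}$. We discard $O(T)$ such events in all. Put
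$$\nu=\max(\nu_n,\nu_d),\qquad\lambda=\nu\sqrt{q^{-1}\log n_{mx}},\qquad\rho=\sqrt r\,(\alpha\mu^2r+\lambda).$$
By (1), $\kappa^2\rho$ is as small a constant as we wish. This remains true if $\alpha$ was raised under Convention 3, since then $\alpha\mu^2r=C\lambda^2$.

### A.1 MAIN LEMMAS

**Norms.** For $X\in\mathbb R^{s\times r}$ with $s\in\{n,d\}$, and for $A\in\mathbb R^{n\times d}$, define
$$\|X\|_\diamond=\max\left(\|X\|_F,\frac{\|X\|_{2,\infty}}{6\nu_s}\right),\qquad
\|A\|_\sharp=\max\left(\frac{\|A\|_{2,\infty}}{\nu_n},\frac{\|A^\top\|_{2,\infty}}{\nu_d},\frac{\|A\|_\infty}{\nu_n\nu_d}\right).$$
Call $X$ *incoherent* if $\|X\|\le4$ and $\|X\|_{2,\infty}\le4\nu_s$. By Assumption 1, $B^{*\top}$ is incoherent and $\|\Theta^*\|_\sharp\le1$. The following facts all come from $\|xM\|\le\|x\|\|M\|$ for a row vector $x$.

- **(F1)** $\|XM\|_\diamond\le\|X\|_\diamond\|M\|$ for $M\in\mathbb R^{r\times r}$. Hence $\|P\,\mathrm{QR}(X)\|_\diamond\le\|PX\|_\diamond/\sigma_{\min}(X)$.
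- **(F2)** $\|X-PX\|_{2,\infty}\le\nu_n\|X\|$. Hence $\|PX\|_\diamond\le2\|X\|_\diamond$.
- **(F3)** Let $X\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{d\times r}$. If one is incoherent and the other has $\diamond$-norm at most $\delta$, then $\|XW^\top\|_\sharp\le24\delta$.

**Counts.** We use the Chernoff bound and Convention 3. W.h.p. every row of $\Phi$ has at most $1.2pd$ entries. Given $\Phi$, a batch contains each of them independently with probability $q/p$. The number of outliers in a row of the batch is thus binomial with mean at most $1.2\alpha qd$. W.h.p. all these numbers are at most $1.5\alpha qd$, and all rows of the batch have at least $qd/2$ entries. Columns are treated in the same way. So, w.h.p.,
$$\text{each row of the batch has at least }2m\text{ entries and at most }3m/4\text{ outliers,}\tag{2}$$
and likewise for columns with $m'$. We add the failure of (2) to the union bound and never condition on it. Each batch therefore stays independent of the earlier iterates.

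**Concentration.** The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns independent centered $d_1\times d_2$ matrices $X_i$. If $\|X_i\|\le\beta$, and both $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$, then
$$\Pr\left(\left\|\sum X_i\right\|\ge x\right)\le(d_1+d_2)\exp\left(-\frac{x^2/2}{v+\beta x/3}\right).$$
Let $\xi_i$ be independent Bernoulli$(q)$ variables. Let $M_i$ be fixed matrices of dimensions at most $n_{mx}$, with
$$\|M_i\|\le a\nu^2,\qquad\left\|\sum M_iM_i^\top\right\|\le a^2\nu^2,\qquad\left\|\sum M_i^\top M_i\right\|\le a^2\nu^2.$$
Take $\beta=a\nu^2/q$ and $v=a^2\nu^2/q$. Since $\lambda\le1$, we get
$$\left\|\sum(\xi_i/q-1)M_i\right\|\le5\lambda a\quad\text{with probability at least }1-2n_{mx}^{-3}.\tag{3}$$

**Lemma A.1 (One batch).** *Let $\Theta,A\in\mathbb R^{n\times d}$ satisfy $\|\Theta-\Theta^*\|_\sharp\le\zeta$ and $\|A\|_\sharp\le\zeta$. Let $X\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{d\times r}$ be incoherent. Suppose all four are fixed before the batch $\Psi$ is drawn. Let $S=\mathcal T_\Psi(\Theta)$, with exact column cutoffs and any row cutoffs of orders in $(3m/4,2m]$. Define*
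$$N=q^{-1}\Pi_\Psi(A+S-S^*)-A.$$
*Then w.h.p., whenever (2) holds,*
$$\max\left(\sqrt r\,\|N\|,\ \|NW\|_\diamond,\ \|N^\top X\|_\diamond\right)\le C\rho\zeta.$$

*Proof.* See Appendix B.1. □

**Lemma A.2 (Initialization).**

1. *W.h.p., $\sigma_{r+1}(Z_0)\le\sigma_r(Z_0)/2$, and the top $r$ left singular vectors $\bar U$ of $Z_0$ satisfy $\|P\bar U\|_F\le1/16$.*
2. *If $U_{00}$ has orthonormal columns and $\|PU_{00}\|_F\le1/8$, then $\|PU_0\|_\diamond\le1/2$.*

*Proof.* See Appendix B.2. □

### A.2 PROOF OF COROLLARY 2.1

Let $\delta_t=\frac12\left(1-\frac1{8\kappa^2}\right)^t$. Since $\mathrm{SD}(U^*,U_T)\le\|PU_T\|_\diamond$ and $\delta_T\le\epsilon$, the following claim suffices.

**Claim A.3.** *With probability at least $1-CT/n_{mx}^2$, for all $t\le T$,*
$$\|PU_t\|_\diamond\le\delta_t\qquad\text{and}\qquad\|\Theta_t-\Theta^*\|_\sharp\le100\,\delta_t.$$

*Proof.* The case $t=0$ follows from Lemma A.2 and $\|\Theta^*\|_\sharp\le1$. Assume both bounds at $t$, and write $U=U_t$ and $\delta=\delta_t\le1/2$.

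*Consequences of the hypothesis.* By (F2), $\|U\|_{2,\infty}\le6\nu_n\delta+\nu_n\le4\nu_n$, so $U$ is incoherent. Put
$$Q=U^\top U^*,\qquad G=QB^*,\qquad D=UQ-U^*,\qquad A=UG-\Theta^*=DB^*.$$
Note that $U^\top A=0$. We have $\|D\|_F^2=r-\|Q\|_F^2=\|PU\|_F^2$ and $PD=PUQ$. So (F1) and (F2) give $\|D\|_\diamond\le2\delta$, and (F3) gives $\|A\|_\sharp\le48\delta$.

Also $QQ^\top=I-(PU)^\top PU\succeq\frac34I$. Hence the singular values of $G$ lie in $[\sqrt3/(2\kappa),1]$.

*LS step.* Let $F_k=q^{-1}U^\top\Pi_kU$. Apply (3) to $M_j=u^{j\top}u^j$ with $a=16$, noting that $\sum M_j=I$ and $\sum M_j^2\preceq16\nu_n^2I$. W.h.p., $\|F_k-I\|\le80\lambda\le1/2$ for all $k$.

Take $N$ from Lemma A.1, with $\Theta=\Theta_t$, the matrix $A$ above, and $\zeta=100\delta$. The normal equations give
$$F_k(\tilde b_k-g_k)=q^{-1}U^\top\Pi_k(y_k-s_k-Ug_k)=-U^\top(A+N)e_k=-U^\top Ne_k.$$
Clipping projects $\tilde b_k$ onto the ball of radius $\nu_d$, which contains $g_k=Qb_k^*$. Therefore $\|b_k-g_k\|\le2\|U^\top Ne_k\|$ for every $k$, and w.h.p.
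$$\|(B-G)^\top\|_\diamond\le2\|N^\top U\|_\diamond\le C\rho\delta.\tag{4}$$
Since $C\rho\le0.1/\kappa$, Weyl's inequality gives $\frac1{2\kappa^2}I\preceq BB^\top\preceq2I$. Thus $B^\top$, whose rows were clipped, is incoherent, and
$$\left\|I-\tfrac12BB^\top\right\|\le1-\tfrac1{4\kappa^2}.\tag{5}$$
Let $E=UB-\Theta^*=U(B-G)+A$. By (4) and (F3), $\|E\|_\sharp\le72\delta\le100\delta_{t+1}$. This is the second bound at $t+1$.

*GD step.* Take $N'$ from Lemma A.1 on the next batch, with $\Theta=UB$, with $E$ in place of $A$, and with $\zeta=72\delta$. W.h.p., $\|N'B^\top\|_\diamond\le C\rho\delta$. The update is $\hat U=U-\frac12(E+N')B^\top$. Since $PE=PUB$ and $U^\top E=B-G$,
$$P\hat U=PU\left(I-\tfrac12BB^\top\right)-\tfrac12PN'B^\top,$$
$$U^\top\hat U=I-\tfrac12(B-G)B^\top-\tfrac12U^\top N'B^\top.$$
The second identity and (4) give $\sigma_{\min}(\hat U)\ge\sigma_{\min}(U^\top\hat U)\ge1-C\rho$. The first identity, with (5), (F1) and (F2), then gives
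$$\|PU_{t+1}\|_\diamond\le\frac{1-\frac1{4\kappa^2}+C\rho}{1-C\rho}\,\delta\le\left(1-\frac1{8\kappa^2}\right)\delta=\delta_{t+1},$$
because $C\rho\le1/(16\kappa^2)$. □

## B PROOFS OF THE LEMMAS

### B.1 PROOF OF LEMMA A.1

Write $N=N_1+N_2$, where $N_1=q^{-1}\Pi_\Psi(A)-A$ and $N_2=q^{-1}\Pi_\Psi(S-S^*)$.

*Sampling error.* Apply (3) to the matrices $A_{jk}e_je_k^\top$ with $a=\zeta$. The two variance sums are diagonal, and hold the squared row norms and column norms of $A$.

Next, for each $j$, apply (3) to the row vectors $A_{jk}w^k$, $k\in[d]$, with $a=4\nu_n\zeta$. Each has norm at most $4\zeta\nu_n\nu_d^2$, and their squared norms sum to at most $16\zeta^2\nu_n^2\nu_d^2$. So, w.h.p.,
$$\|N_1\|\le5\lambda\zeta,\qquad\|N_1W\|_{2,\infty}\le20\lambda\zeta\nu_n.$$

*Outlier error.* Let $E=\Theta-\Theta^*$, so the residual is $R=\Pi_\Psi(S^*-E)$. By (2), the order of each cutoff exceeds the number of outliers in its row or column. Some uncorrupted entry therefore lies at or above the cutoff, and so the cutoff has magnitude at most $\|E\|_\infty$.

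Every entry that is not kept lies below a cutoff, so $\|R-S\|_\infty\le\|E\|_\infty$. Since $qN_2=(S-R)-\Pi_\Psi(E)$,
$$\|N_2\|_\infty\le2\zeta\nu_n\nu_d/q.$$
Moreover, $N_2$ has at most $3m\le C\alpha qd$ nonzeros per row and $2m'\le C\alpha qn$ per column. Its rows thus have $\ell_1$ norm at most $C\alpha d\nu_n\nu_d\zeta$, and its columns at most $C\alpha n\nu_n\nu_d\zeta$.

The spectral norm is at most the geometric mean of these two bounds (Schur's test). A row of $N_2W$ has norm at most $4\nu_d$ times the first bound. Using $\sqrt{nd}\,\nu_n\nu_d=d\nu_d^2=\mu^2r$, we get
$$\|N_2\|\le C\alpha\mu^2r\zeta,\qquad\|N_2W\|_{2,\infty}\le C\alpha\mu^2r\zeta\nu_n.$$

Add the bounds for $N_1$ and $N_2$, and use $\|NW\|_F\le4\sqrt r\|N\|$. This proves the claims for $N$ and $NW$. Exchanging rows and columns proves the claim for $N^\top X$. □

### B.2 PROOF OF LEMMA A.2

*Part 1.* Use Lemma A.1 with $\Theta=0$, $A=-\Theta^*$ and $\zeta=1$. Then $Z_0=\Theta^*-N$, and w.h.p. $\sqrt r\|N\|\le C\rho\le1/(32\kappa)$. By Weyl's inequality, $\sigma_r(Z_0)\ge1/(2\kappa)$ and $\sigma_{r+1}(Z_0)\le1/(32\kappa)$.

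Let $\bar U\bar\Sigma\bar V^\top$ be the rank-$r$ truncated SVD of $Z_0$. Then $\bar U=Z_0\bar V\bar\Sigma^{-1}$. Since $P\Theta^*=0$,
$$\|P\bar U\|_F=\|PN\bar V\bar\Sigma^{-1}\|_F\le2\kappa\sqrt r\|N\|\le1/16.$$

*Part 2.* Among matrices with row norms at most $\nu_n$, the nearest one to $U_{00}$ in Frobenius norm is $X=\Pi_{\mu,row}(U_{00})$. By (F2), $U_{00}-PU_{00}$ is such a matrix. Hence $\|X-U_{00}\|_F\le1/8$.

It follows that $\|PX\|_F\le1/4$ and that the singular values of $X$ lie in $[7/8,9/8]$. By (F2), $\|PX\|_{2,\infty}\le\frac{17}8\nu_n$, so $\|PX\|_\diamond\le3/8$. Finally, (F1) gives $\|PU_0\|_\diamond\le3/7$. □

## C DETAILS FOR FEDERATED INITIALIZATION AND KLL SKETCHING

### C.1 INITIALIZATION

Work on the event of Lemma A.2, part 1. The range of $U_{00}$ is that of
$$(Z_0Z_0^\top)^\tau\,\Gamma\,(\bar U^\top\Gamma)^{-1}\bar\Sigma^{-2\tau}=\bar U+J,$$
where $\bar U^\top J=0$ and $\|J\|_F\le4^{-\tau}\|\Gamma\|_F\|(\bar U^\top\Gamma)^{-1}\|$.

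By Markov's inequality, $\|\Gamma\|_F\le n_{mx}^2$ w.h.p. The matrix $\bar U^\top\Gamma$ is $r\times r$ standard Gaussian. The norm of row $i$ of its inverse is the reciprocal of the distance from column $i$ to the span of the other columns. That distance is distributed as $|\mathcal N(0,1)|$. W.h.p. all $r$ distances exceed $n_{mx}^{-3}$, and the inverse then has norm at most $n_{mx}^4$.

Our choice of $\tau$ now gives $\|J\|_F\le1/16$. Since $\sigma_{\min}(\bar U+J)\ge1$,
$$\|PU_{00}\|_F\le\|P\bar U\|_F+\|J\|_F\le1/8.\tag{6}$$

### C.2 QUANTILE SKETCHING

**Lemma C.1.** *Fix a row with at least $2m$ sampled entries, divided arbitrarily among the nodes. Each node's sketch has $O(K+H)$ items. With probability at least $1-4\exp(-cK^2/L)$, the returned cutoff has order in $(3m/4,2m]$.*

*Proof.* If $H=1$, then $m\le K$, nothing is compacted, and the cutoff is exact. Assume $H>1$, so that $m/K\le w_H\le2m/K$.

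*Size.* Consider one node. The levels with $K_h=1$ are the lowest ones. They compact exactly two items at a time, which preserves weight. A compaction at any other level multiplies the weight involved by at most $1+1/K_h$. Over these other levels, $\sum1/K_h\le\sum_{i\ge0}(2/3)^i=3$.

So the total weight that ever enters a given level is at most $2e^3m$. Level $H$ therefore holds $O(K)$ items. The lower levels hold at most $\sum_{h<H}K_h\le2K+H$.

*Accuracy.* Fix the entry $x$ of order $i\le2m$, and follow the total weight of the items at or above $x$. It starts at $i$, because all those entries are listed. A compaction at level $h$ leaves it unchanged if the buffer has an even number of such items. Otherwise it changes by $\pm w_h$, with a fair sign.

Level $h$ is compacted at most $2e^3m/(w_hK_h)$ times at each node, and at most once at the server. Reveal the nodes' coins level by level, then the server's, padding with zero steps to reach these counts. This gives a martingale whose squared step bounds sum to at most
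$$v=\sum_{h<H}\left(\frac{2e^3Lm\,w_h}{K_h}+w_h^2\right)\le\frac{CLm^2}{K^2}.$$
Here we used $w_h/K_h\le(w_H/K)(3/4)^{H-h}$. By Azuma's inequality, the final weight differs from $i$ by $m/4$ or more with probability at most $2\exp(-m^2/(32v))\le2\exp(-cK^2/L)$.

Apply this with $i=\lfloor3m/4\rfloor$ and with $i=2m$. The first final weight is below $m$ and the second is above $m$. The scan therefore stops after order $\lfloor3m/4\rfloor$ and no later than order $2m$. □

### C.3 PROOF OF THEOREM 2.2

*Convergence.* The sketches use fresh coins, and $K\ge C\sqrt{L\log n_{mx}}$. By (2) and Lemma C.1, w.h.p. all $n$ row cutoffs of a batch lie in the range allowed by Lemma A.1. By (6), part 2 of Lemma A.2 applies. The proof of Claim A.3 uses nothing else about the cutoffs or about $U_{00}$, so it holds unchanged.

*Communication.* Each of the $T$ gradient steps exchanges $O(nr)$ scalars per node. In each of the $2T+1$ thresholding steps, a node sends $n$ sketches of size $O(K+H)$ and receives $n$ cutoffs. Attaching column indices to break ties costs a factor of two.

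*Computation.* The LS solves, residuals and gradient take $O(\omega r^2)$ operations. This includes the $r\times r$ inversions, since each column has at least $r$ samples when $F_k$ is invertible. Sorting takes $O(\omega\log\omega)$. By the weight bound in Lemma C.1, a list of length $s$ sends $O(s/2^h)$ items to level $h$. Building and writing out the sketches therefore takes $O(\omega+nKH)$. □
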